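# A Dichotomy for Improving Dynamics in Strategic Resource Selection Games with Lipschitz Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In Resource Selection Games with heterogeneous agents, every agent picks an accessible resource and judges it by the fractions of the types using it. For some preferences improving moves always terminate, while for others they can cycle. We show that nothing lies between fast termination and full computational hardness. Fix any number of types, any utilities that are Lipschitz functions of the type fractions, and either impact-aware or impact-blind agents. If no instance has an improving cycle, then on graphs of bounded resource degree every improving sequence has linear length. If even one instance has such a cycle, then deciding whether one given profile can be reached from another is PSPACE-complete on graphs of bounded degree and bandwidth, and shortest connecting sequences can be exponentially long.

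For two types with the single-peaked utilities of Zeiler we prove more. For every peak and in both settings, deciding whether any equilibrium can be reached from a given profile is PSPACE-complete, with a degree bound depending on the peak, even when an equilibrium is known to exist. Moreover, for every bound $\Delta\ge3$ on the resource degree, we determine the peaks that guarantee an equilibrium and show that deciding existence is NP-complete for all other peaks.

# 1 Introduction

Families who choose a school, or traders who choose a market, often care about who else has made the same choice. The Resource Selection Game with heterogeneous agents models this situation. Agents have types, each agent has access to some of the resources, and its utility depends on the composition of its resource. As in Schelling's model of segregation [Sch71], the central question is where a society ends up when its members keep making individually improving moves.

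Research on this question has proceeded one class of preferences at a time. For each class, one finds either a potential function or a small instance in which agents move in a cycle. A cycle, however, says little about large instances. It might be a local defect, in which two agents chase each other while the rest of the society remains easy to predict. Likewise, a proof of termination need not say how long termination takes.

We settle both points for all Lipschitz preferences over compositions. Termination on all graphs forces termination in linearly many steps at bounded degree. Conversely, any cycle, whatever its cause, can be used to drive an arbitrary polynomial-space computation.

## 1.1 Related Work

Strategic resource selection goes back to Congestion Games [Ros73] and their player-specific variant [Mil96]. Gadea Harder et al. [GKLS23] introduced the game with homophilic types, together with impact-blind agents. Krogmann et al. [KLS25] studied diversity-seeking types. Related models with single-peaked preferences include Hedonic Diversity Games [BEI19] and Schelling Games [BBLM22, FLMS23].

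Our starting point is the work of Zeiler [Zei25] on single-peaked utilities with peak $\Lambda$. For maximum resource degree $\Delta$, he identified the thresholds
$$L_\Delta=\frac{\Delta(\Delta-2)}{\Delta^2-\Delta-1}\qquad\text{and}\qquad U_\Delta=\frac{\Delta-1}{\Delta^2-\Delta-1}.$$
He showed that impact-blind dynamics with linear utilities terminate if $\Lambda\ge L_\Delta$. He also constructed instances without impact-blind equilibria for $\Lambda<L_\Delta$, and without impact-aware equilibria for $\Lambda>U_\Delta$ and $\Delta\ge4$.

Alimi et al. [AHL+26a] subsequently found an entropy potential for monotone preferences and characterized the utilities for which this particular function is a potential. It covers the case $\Lambda\le U_\Delta$, which was left open in [Zei25]. In [AHL+26b], the same authors used Gordan's lemma to pass between additive potentials and improving cycles. The positive side of our dichotomy is an application of their method. These works do not determine the complexity of the dynamics once cycles occur.

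PSPACE-hardness of game dynamics is known for more expressive models, such as graphical games [FP08]. Hardness results for stability in Schelling Games and for dynamics in Hedonic Games appear in [KBFN22, BBW23]. Closest in spirit are the meta-theorems of Zech and Bullinger [ZB25], which turn counterexamples into hardness of convergence for cardinal Hedonic Games. There, a reduction may choose the pairwise valuations of the agents. Here, the preferences are fixed in advance and the reduction chooses only the graph, the types and the profiles. Our source of hardness is a reconfiguration problem of Wrochna [Wro18].

## 1.2 Model

An instance is a bipartite *accessibility graph* between resources and $n$ agents. Every agent has one of $m$ *colors*. A *profile* assigns every agent to an adjacent resource. An agent of degree one is a *resident* of its resource. The *state* of a resource is the vector $X\in\mathbb N_0^m$ counting its users by color. We write $|X|$ for the number of users and $e_t$ for the unit vector of color $t$.

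**Definition 1.1 (Preference System).** A *preference system* $u$ consists of one real function $u_t$ per color $t$, defined on the simplex $\{x\in\mathbb R_{\ge0}^m:\sum_i x_i=1\}$. For $X\neq0$ we abbreviate $u_t(X)=u_t(X/|X|)$. The system is *Lipschitz* if every $u_t$ is Lipschitz continuous.

An agent of color $t$ at a resource in state $X$ has utility $u_t(X)$. At another accessible resource in state $Y$ it *perceives* the value

- $u_t(Y+e_t)$ in the *impact-aware* (IA) setting, and
- $u_t(Y)$ in the *impact-blind* (IB) setting, where, as in [Zei25], empty resources are never joined.

A jump is *improving* if the perceived value exceeds the agent's current utility. A profile without improving jumps is an *equilibrium*, called an IAE or an IBE according to the setting. An instance has the *finite improvement property* (FIP) if it has no cycle of improving jumps.

The model contains threshold utilities, preferences that distinguish between several other colors, and Lipschitz diversity indices. It also contains populations with finitely many different preferences per type, since a type can be split into several colors.

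**Definition 1.2 (Single-Peaked Game [Zei25]).** There are two colors, red and blue, and $u_t(x)=p(x_t)$. For a *peak* $\Lambda\in(0,1)$, the function $p$ is strictly increasing on $[0,\Lambda]$, with $p(0)=0$ and $p(x)=p\big(\frac{\Lambda(1-x)}{1-\Lambda}\big)$ for $x>\Lambda$.

Only comparisons of utilities matter. In the single-peaked game we may therefore assume that
$$p(x)=\min\Big\{x,\ \frac{\Lambda(1-x)}{1-\Lambda}\Big\},$$
which is Lipschitz.

We study three decision problems.

- **Reachability:** Given an instance and profiles $\mathbf s,\mathbf s'$, does some improving sequence lead from $\mathbf s$ to $\mathbf s'$?
- **Convergence:** Given an instance and a profile $\mathbf s$, does some improving sequence lead from $\mathbf s$ to an equilibrium?
- **Existence:** Does a given instance have an equilibrium?

The preferences, the setting and a bound $\Delta$ on the resource degree are fixed. Hence only finitely many comparisons of utilities occur. It follows that Existence is in NP and, by Savitch's theorem, that the other two problems are in PSPACE.

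A graph has *bandwidth* at most $\beta$ if its vertices can be ordered so that adjacent vertices are at most $\beta$ positions apart. Its degrees are then at most $2\beta$, and its pathwidth is at most $\beta$.

## 1.3 Our Contribution

Our main result is Theorem 3.4. For every Lipschitz preference system and each setting, exactly one of the following holds.

1. All instances have the FIP, and for every fixed $\Delta$ all improving sequences have length $O(n)$.
2. Reachability is PSPACE-complete on graphs of bounded bandwidth, and shortest improving sequences between two profiles can have length $2^{\Omega(n)}$.

The constants depend on the preferences. The proof uses an improving cycle as a black box. Copies of the cycle let agents move between equally attractive resources, and such neutral moves suffice to simulate a computation.

For the single-peaked game we also treat equilibria. Table 1 summarizes these results.

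| Setting | All sequences have length $O(n)$ | Existence is NP-complete | Convergence is PSPACE-complete |
|---|---|---|---|
| IB | $\Lambda\ge L_\Delta$ (Thm. 3.9) | $\Lambda<L_\Delta$ (Thm. 3.9) | every $\Lambda$, for $\Delta\ge\Delta_0(\Lambda)$ (Thm. 3.8) |
| IA | $\Lambda\le U_\Delta$ (Thm. 3.10) | $\Lambda>U_\Delta$ (Thm. 3.10) | every $\Lambda$, for $\Delta\ge\Delta_0(\Lambda)$ (Thm. 3.8) |

*Table 1: The single-peaked game with resource degree at most a fixed $\Delta\ge3$. The linear bounds follow from the arguments of [Zei25, AHL+26a]. The hardness results are new.*

# 2 Preliminaries

We first record two known facts. The first is a form of Lemma 2.1 in [Zei25].

**Lemma 2.1.** In the single-peaked game, for $0<x<y<1$, the difference $p(y)-p(x)$ has the sign of $\Lambda-\frac{x}{1-y+x}$. In particular, for $\Delta\ge3$,
$$p\big(\tfrac1\Delta\big)<p\big(\tfrac1{\Delta-1}\big)\iff\Lambda>U_\Delta,\qquad p\big(\tfrac{\Delta-1}{\Delta}\big)<p\big(\tfrac{\Delta-2}{\Delta-1}\big)\iff\Lambda<L_\Delta .$$

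*Proof.* The number $\frac{x}{1-y+x}$ lies in $(x,y)$, which settles the cases $\Lambda\le x$ and $\Lambda\ge y$. Otherwise $p(y)-p(x)=\frac{\Lambda(1-y+x)-x}{1-\Lambda}$. ∎

**Lemma 2.2 ([AHL+26a, Lemma 1 and the proof of Theorem 2]).** Let $\Phi$ be the sum of $\log\frac{|X|!}{X_1!\cdots X_m!}$ over the states $X$ of all resources. Then $0\le\Phi\le n\log m$. If a jump changes the fraction of the mover's color at its resource from $x$ to $y$, then $\Phi$ changes by $\log(x/y)$.

At resource degree at most $\Delta$, a nonzero change of $\Phi$ thus has absolute value at least $\log(1+\Delta^{-2})$.

Next, we use the method of [AHL+26b] to show that termination on all graphs is always fast.

**Lemma 2.3.** Fix a preference system and a setting in which all instances have the FIP. For every $\Delta$ there is a constant $C$ such that, at resource degree at most $\Delta$, every improving sequence has length at most $Cn$.

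*Proof.* Let $S$ be the finite set of states with at most $\Delta$ users. An improving jump replaces two states $X,Y$ by $X-e_t,Y+e_t$. If all four lie in $S$, record the jump as the vector in $\mathbb Z^S$ that counts the produced states minus the consumed states. By Gordan's lemma, either some $F\in\mathbb R^S$ has inner product at least $1$ with all these vectors, or some nonempty multiset of them sums to zero.

In the second case, create two resources in the required states for every jump in the multiset, and give all agents access to all resources. Performing all the jumps leaves the multiset of states unchanged. This can be repeated forever, contradicting the FIP.

Hence $F$ exists. The entries of each jump vector sum to zero, so we may shift $F$ to obtain $F(0)=0$. The sum of $F$ over all resources increases by at least $1$ with every improving jump. Its absolute value is at most $n\max|F|$, since at most $n$ resources are nonempty. ∎

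The following lemma is the only step of the dichotomy that uses Lipschitz continuity.

**Lemma 2.4.** Let $u_t$ be Lipschitz, and let $v<v'$ be values of $u_t$ at nonempty states. For every $K$ there is a nonempty state $Z$ such that the numbers
$$a_j=u_t(Z+je_t),\qquad j=0,\dots,K,$$
lie in $(v,v')$ and are strictly increasing or strictly decreasing.

*Proof.* Choose a state $X$ with $u_t(X)=v$ if $u_t(e_t)>v$, and with $u_t(X)=v'$ otherwise. Then $u_t(X)\ne u_t(e_t)$, so $Y=X-X_te_t$ is nonzero. The function $\varphi(z)=u_t(Y+ze_t)$ is Lipschitz for real $z\ge0$. It equals $u_t(X)$ at $z=X_t$ and tends to $u_t(e_t)$ as $z\to\infty$.

By the choice of $X$, there is an interval on which $\varphi$ is nonconstant and has all its values in $(v,v')$. A Lipschitz function is the integral of its derivative. Hence some $\tau>0$ satisfies $\varphi(\tau)\in(v,v')$ and $\varphi'(\tau)\ne0$.

For an integer $M$, put $Z=MY+\lfloor\tau M\rfloor e_t$. Then $a_j=\varphi\big((\lfloor\tau M\rfloor+j)/M\big)$. As $M\to\infty$, we have $a_j\to\varphi(\tau)$ and $a_{j+1}-a_j=\varphi'(\tau)/M+o(1/M)$. Every sufficiently large $M$ works. ∎

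Finally, we introduce the problem from which we reduce. A *word system* over an alphabet $\Sigma$ consists of relations $E_1,\dots,E_{N-1}\subseteq\Sigma^2$. A word $w\in\Sigma^N$ is *valid* if $(w_i,w_{i+1})\in E_i$ for all $i$. Two valid words are *connected* if one can be turned into the other by changing one letter at a time, passing only through valid words.

**Theorem 2.5 (Wrochna [Wro18, Theorem 3 of the arXiv version]).** There are a fixed alphabet $\Sigma$ and a fixed relation $E\subseteq\Sigma^2$ such that, with $E_i=E$ for all $i$, deciding whether two given valid words are connected is PSPACE-complete.

For unconditional lower bounds we adapt a construction of Kamiński, Medvedev and Milanič [KMM11].

**Lemma 2.6.** For every $k$ there is a word system of length $2k$ over $\{1,\dots,7\}$ with two connected words that are at least $2^{k-1}$ changes apart.

*Proof.* Write words as $x_1y_1\cdots x_ky_k$. Require $x_j-y_j\in\{0,1\}$. Further, require $y_j=1$ if $x_{j+1}\in\{2,6\}$, and $y_j=7$ if $x_{j+1}=4$. A letter change moves one block $(x_j,y_j)$ by one step along the path
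$$(1,1),(2,1),(2,2),(3,2),\dots,(7,6),(7,7).$$
Let $W_k$ consist of ones followed by the block $(7,7)$.

The all-ones word is connected to $W_k$. This is clear for $k=1$. For $k>1$, advance the last block to $(3,2)$ and inductively turn the prefix into $W_{k-1}$. Then advance to $(5,4)$, restore the prefix, and advance to $(7,7)$.

Whenever $y_{j+1}$ passes between $1$ and $7$, the letter $x_{j+1}$ visits $2,4,6$ in this or the reverse order. Meanwhile $y_j$ passes between $1$ and $7$ at least twice. The bound follows by induction. ∎

# 3 Main Results

We first prove the dichotomy for general preferences. We then turn to the single-peaked game, where we treat convergence and afterwards the existence of equilibria in each setting.

## 3.1 The Dichotomy

We begin with a combinatorial structure that does not involve utilities. As in the list-coloring reduction of [Wro18], it has one auxiliary object for every forbidden pair of letters.

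**Definition 3.1 (Stack System).** Given a word system, let $H=2|\Sigma|^2+1$ and number the pairs in $\Sigma^2$ from $1$ to $|\Sigma|^2$. The *stack system* consists of resources, called *stacks*, and of *core agents*, each of which has a *rank*.

- For every position $i$ and letter $\alpha$ there is a *letter stack* $(i,\alpha)$. The *writer* of position $i$ has rank $H$ and access to all letter stacks of that position.
- For every $i<N$ and $(\alpha,\alpha')\notin E_i$ there is a *key* with access to $(i,\alpha)$ and $(i+1,\alpha')$. Its rank is the number of $(\alpha,\alpha')$, increased by $|\Sigma|^2$ if $i$ is even.
- Every letter stack receives an additional key of its own for each rank below $H$ that is still missing among its neighbors.
- Every key, of rank $\ell$ say, also has access to its own *home stack*. This stack has $\ell-1$ residents, which are core agents of ranks $1,\dots,\ell-1$.

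Every stack is accessible to at most one agent of each rank. In a placement of the core agents, the *height* $h_q$ is the number of core agents at stack $q$. A placement is *proper* if every stack $q$ holds exactly the ranks $1,\dots,h_q$. A jump from $q$ to $q'$ is *neutral* if $h_{q'}+1=h_q$ before the jump.

For a valid word $w$, let $P(w)$ be the placement in which every stack $(i,w_i)$ holds its writer and all its keys, and all other keys are at home. Since $w$ is valid, no key is needed twice. This placement is proper.

**Lemma 3.2.** The stack system has the following properties.

1. In a proper placement, if an agent of rank $\ell$ at $q$ has access to $q'\ne q$, then $h_{q'}+1\le\ell\le h_q$.
2. A neutral jump turns a proper placement into a proper placement.
3. In a proper placement, the writers spell a valid word.
4. If $w$ and $w'$ are connected, then neutral jumps lead from $P(w)$ to $P(w')$.
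5. The quantity $\Theta=\sum_q(1+2+\dots+h_q)$ is the same for all proper placements. Any jump from $q$ to $q'$ changes it by $h_{q'}+1-h_q$.

*Proof.* (1) Rank $\ell$ is present at $q$. It is absent from $q'$, because no other agent of that rank has access to $q'$.

(2) By (1), the mover has rank $h_q=h_{q'}+1$.

(3) A stack that holds its writer holds all its keys. A forbidden pair of letters would require one key to be in two places.

(4) It suffices to change one letter $w_i=\alpha$ to $\alpha'$, with the new word being valid. All keys of $(i,\alpha')$ are then at home. Move them to $(i,\alpha')$ in increasing order of rank, move the writer, and send the keys of $(i,\alpha)$ home in decreasing order of rank. Each of these jumps is neutral.

(5) In a proper placement, $\Theta$ is the sum of all ranks. A jump removes the summand $h_q$ and adds the summand $h_{q'}+1$. ∎

We now embed the stack system into the game. Neutral jumps must become available as strict improvements, while $\Theta$ must remain monotone. This is where the cycle is used.

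Fix a setting and an instance $G_0$ with an improving cycle $\mathbf s_0\to\mathbf s_1\to\dots\to\mathbf s_0$. Suppose that the first jump is made by an agent $g$ of color $t$, which has utility $v$ and perceives $v'>v$. Let $Z$ be a nonempty state for which the values $a_j=u_t(Z+je_t)$, $0\le j\le H+3$, lie in $(v,v')$ and are strictly monotone. Define
$$\sigma=\begin{cases}+1&\text{if the }a_j\text{ increase,}\\-1&\text{if they decrease,}\end{cases}\qquad \iota=\begin{cases}1&\text{in the IA setting,}\\0&\text{in the IB setting,}\end{cases}\qquad D=1+\sigma(1-\iota).$$
Thus $D\in\{0,1,2\}$.

The instance $G$ is obtained from the stack system as follows. All core agents have color $t$. Every stack receives further residents with color counts $Z$, which do not count towards its height. For every stack we also add $D$ disjoint copies of $G_0$. In each copy, the agent $g$ gets access to that stack and is called a *pusher*. Let $\mathbf s(w)$ be the profile in which the core agents form $P(w)$ and every copy of $G_0$ is in $\mathbf s_0$.

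**Lemma 3.3.** For valid words $w,w'$, the profile $\mathbf s(w')$ is reachable from $\mathbf s(w)$ if and only if $w$ and $w'$ are connected. In that case, the number of jumps needed is at least the number of letter changes needed.

*Proof.* Let $f_q\in\{0,\dots,D\}$ be the number of pushers at stack $q$. A core agent at $q$ has utility $a_{h_q+f_q}$ and perceives $a_{h_{q'}+f_{q'}+\iota}$ at $q'$. Its jump is therefore improving if and only if
$$\sigma(h_{q'}+1-h_q)+\sigma(f_{q'}-f_q+\iota-1)>0. \tag{1}$$
The second summand is at most $D-\sigma(1-\iota)=1$. It equals $1$ for $(f_q,f_{q'})=(0,D)$ if $\sigma=1$, and for $(f_q,f_{q'})=(D,0)$ if $\sigma=-1$.

Suppose that an improving sequence leads from $\mathbf s(w)$ to $\mathbf s(w')$. Whatever happens inside the copies of $G_0$, inequality (1) and integrality give $\sigma(h_{q'}+1-h_q)\ge0$ for every jump of a core agent. Hence $\sigma\Theta$ never decreases. By Lemma 3.2(5), it has the same value at both ends of the sequence, so all jumps of core agents are neutral. By parts (2) and (3) of that lemma, the writers spell a valid word at all times. Each jump changes at most one letter. This proves one direction and the bound on the length.

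For the converse, call a pusher *outside* if its copy is in $\mathbf s_0$. Call it *inside* if it is at its stack and the rest of its copy is as in $\mathbf s_0$. We can switch between these two situations at any time.

**From outside to inside:** The pusher has utility $v$ and perceives some $a_j>v$ at the stack. It jumps there.

**From inside to outside:** The pusher has utility $a_j<v'$ and perceives $v'$ at its destination in the first jump of the cycle. It jumps there, which puts the copy into $\mathbf s_1$. The remaining jumps of the cycle return the copy to $\mathbf s_0$.

Neither switch moves a core agent or another pusher. Before any neutral jump, we can therefore make the second summand of (1) equal to $1$, so that the jump is improving. We perform the jumps of Lemma 3.2(4) in this way and finally switch all pushers to outside. ∎

We now obtain our main result.

**Theorem 3.4.** For every Lipschitz preference system and each of the two settings, exactly one of the following holds.

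1. All instances have the FIP. For every $\Delta$ there is a constant $C$ such that, at resource degree at most $\Delta$, every improving sequence has length at most $Cn$.
2. There is a constant $\beta$ such that Reachability is PSPACE-complete on graphs of bandwidth at most $\beta$. Moreover, there are arbitrarily large instances of bandwidth at most $\beta$ with profiles $\mathbf s,\mathbf s'$ such that $\mathbf s'$ is reachable from $\mathbf s$, but only by sequences of length $2^{\Omega(n)}$.

*Proof.* The two length bounds are incompatible. If all instances have the FIP, then Lemma 2.3 gives the first alternative.

Otherwise, fix an instance $G_0$ with an improving cycle. For a fixed alphabet, $H$ is a constant, and Lemma 2.4 provides a fixed state $Z$. Hence $G$ has $O(N)$ vertices and can be constructed in polynomial time.

For every position $i$, form a group containing its letter stacks, its writer, the keys for $E_i$ and the additional keys of its letter stacks. Put all associated homes, residents and copies of $G_0$ into the same group. The groups have bounded size, and every edge lies within one group or between consecutive groups. Thus $G$ has bounded bandwidth. Lemma 3.3 now gives PSPACE-hardness by Theorem 2.5 and the exponential bound by Lemma 2.6. ∎

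For common preferences over the own-color fraction, the alternative can often be read off directly.

**Corollary 3.5.** Let $m=2$ and $u_t(x)=p(x_t)$ for a Lipschitz function $p$, not necessarily single-peaked.

1. In the IB setting, the first alternative of Theorem 3.4 holds if and only if $p$ is nondecreasing.
2. In the IA setting, if $p$ consists of finitely many linear pieces of nonzero slope, the first alternative holds if and only if $p$ is monotone.

*Proof.* In the stated monotone cases, either all improving jumps increase the mover's own-color fraction or all decrease it. Lemma 2.2 gives the FIP. We construct cycles in the remaining cases, writing states as (red, blue).

(1) Choose rationals $0<x<y<1$ with $p(x)>p(y)$, and write them as $\frac{r}{r+b}$ and $\frac{r'}{r'+b}$ with a common $b$. Some $j$ with $r\le j<r'$ satisfies $p(\frac{j}{j+b})>p(\frac{j+1}{j+1+b})$. A red agent with access to two resources with residents $(j,b)$ alternates between them forever.

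(2) Let $\xi\in(0,1)$ be a point whose left and right slopes $\mu_-,\mu_+$ have opposite signs. For a fraction $r/k\le\xi$ close to $\xi$, with $k$ large, put $b=k-r$ and
$$d_R=p\big(\tfrac rk\big)-p\big(\tfrac r{k-1}\big),\qquad d_B=p\big(\tfrac bk\big)-p\big(\tfrac b{k-1}\big).$$
The sign of $d_B$ is nonzero and is fixed by the slope to the right of $1-\xi$. If also $r/(k-1)\le\xi$, then $d_R$ has the sign of $-\mu_-$. On the other hand, there are arbitrarily large $k$ with $0\le\xi-r/k\le k^{-2}$ for some $r$. This is immediate for rational $\xi$ and follows from continued fractions otherwise. For these choices, $d_R=-\mu_+\xi/k+O(k^{-2})$.

We can thus arrange that $d_Rd_B<0$. Take two resources with residents $(r-1,b-1)$, and one red and one blue agent with access to both. One of these agents strictly prefers being together and the other strictly prefers being apart, so they cycle. ∎

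**Remark 3.6.** In general, the first alternative is not limited to monotone preferences. In the IA setting with two colors, let $p\ge0$ vanish on $[0,\frac12]$ and be arbitrary elsewhere. Every improving jump ends in a strict majority. As in [GKLS23], consider the sum of $\max\{r,b\}$ over all resources. It increases unless the mover also leaves a strict majority. In that case the sum and all minority counts $\min\{r,b\}$ are unchanged, and Rosenthal's potential for the majority agents, taken with these counts fixed, increases. Hence the FIP holds.

## 3.2 Reaching Equilibria

From now on we consider the single-peaked game and write $\lambda=\min\{\Lambda,1-\Lambda\}$. To pass from Reachability to Convergence, we need instability that can be switched off. The following gadgets are versions of the counterexamples in [Zei25] with prescribed utilities.

**Lemma 3.7.** For each setting and every nonempty open interval $J\subseteq(0,\lambda)$, there is a gadget with a blue agent $g$ and values $v<v'$ in $J$ such that:

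1. All values that $g$ has or perceives in the gadget belong to $\{v,v'\}$.
2. While $g$ is in the gadget, some agent has an improving jump within it. The gadget has an improving cycle that starts with a jump in which $g$ has utility $v$ and perceives $v'$.
3. While $g$ is elsewhere, no other agent of the gadget has an improving jump.

*Proof.* Take two resources with $r$ red and $b$ blue residents each, both accessible to $g$.

**Case 1 (IB):** Choose $r,b$ such that $\frac{b}{r+b}$ and $\frac{b+1}{r+b+1}$ lie in the open interval $\{x>\Lambda:p(x)\in J\}$. At either resource, $g$ has utility $v=p(\frac{b+1}{r+b+1})$ and perceives $v'=p(\frac b{r+b})>v$ at the other.

**Case 2 (IA):** Choose $r,b$ such that $v=\frac{b+1}{r+b+2}$ and $v'=\frac{b+1}{r+b+1}$ lie in $J$. Add a red agent with access to both resources. Agent $g$ has utility $v$ together with this agent and $v'$ apart from it. The red agent's own-color fraction always exceeds $1-\lambda\ge\Lambda$, so it strictly prefers to be with $g$. Thus the two agents cycle. Without $g$, the red agent is indifferent between the resources. ∎

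**Theorem 3.8.** For every $\Lambda\in(0,1)$ and each setting there is a constant $\beta$ such that Convergence in the single-peaked game is PSPACE-complete on graphs of bandwidth at most $\beta$. Hardness holds even for instances that have an equilibrium. Moreover, there are arbitrarily large such instances with a starting profile from which an equilibrium is reachable, but only after $2^{\Omega(n)}$ jumps.

*Proof.* Let $w,w'$ be valid words. Let $G_0$ be the gadget of Lemma 3.7 for $J=(0,\lambda)$, with values $v<v'$. Choose a large state $Z$ whose blue fraction lies in $(v,v')$ and stays there when up to $H+3$ blue agents are added. These fractions are the values $a_0<\dots<a_{H+3}$. Construct $G$ as in Section 3.1, now with $\sigma=1$ and $D=2-\iota$. We make two additions.

- Every pusher gets access to a private resource, its *haven*. The residents are chosen such that the blue fraction lies in $(v',\Lambda)$ both with and without the pusher. A pusher strictly prefers its haven to all its other resources.
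- For every position $i$ we add a gadget of Lemma 3.7 for $J=(a_H,a_{H+1})$. Its blue agent, the *guard*, also gets access to the letter stack $(i,w'_i)$.

The size remains $O(N)$ and the bandwidth remains bounded. We start from $\mathbf s(w)$, with all guards in their gadgets. Guards do not count towards heights. We show that an equilibrium is reachable if and only if $w$ and $w'$ are connected.

**Step 1: An equilibrium exists.** Consider any profile in which the core agents form $P(w')$, all guards are at their stacks, and all pushers are at their havens. Pushers have no improving jump. Guards have utility $a_{H+1}$, which exceeds every value in their gadgets. The other gadget agents are stable by Lemma 3.7(3).

A core agent at $q$ has utility at least $a_{h_q}$. Any other stack $q'$ accessible to it holds no guard, because guarded stacks already hold all their core neighbors. The agent therefore perceives $a_{h_{q'}+\iota}\le a_{h_q}$ there, by Lemma 3.2(1). Thus the profile is an equilibrium.

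**Step 2: If the words are connected, such an equilibrium is reachable.** Leave the guards and havens unused, and reach $\mathbf s(w')$ as in Lemma 3.3. Switch all pushers to inside. Every guard now perceives $a_{H+2}$ at its stack and jumps there. Finally, send all pushers to their havens.

**Step 3: In every improving sequence, all jumps of core agents are neutral.** We show by induction that the core placement stays proper and that every stack holding a guard has height at least $H-1$. Jumps of core agents and arrivals of guards are the only jumps that could violate this.

A guard in its gadget has utility above $a_H$ and perceives at most $a_{h_q+2}$ at its stack $q$. It can therefore arrive only if $h_q\ge H-1$.

Now let a core agent of rank $\ell$ jump from $q$ to $q'$. Let $\gamma,\gamma'\in\{0,1\}$ count the guards at these stacks. Counting the guards in (1) gives
$$h_{q'}+\gamma'+1\ge h_q+\gamma,$$
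while Lemma 3.2(1) gives $h_{q'}+1\le\ell\le h_q$.

- If $\gamma'=0$, then the jump is neutral and $\gamma=0$.
- If $\gamma'=1$, then $h_{q'}\ge H-1$. This forces $\ell=h_q=H$ and $h_{q'}=H-1$. The jump is again neutral, and it leaves $q$ at height $H-1$.

In both cases the invariant is preserved, by Lemma 3.2(2).

**Step 4: In every reachable equilibrium, the writers spell $w'$.** In an equilibrium, all pushers are at their havens. By Lemma 3.7(2), every guard is at its stack $q=(i,w'_i)$. It has utility $a_{h_q+1}$ and perceives a value above $a_H$ in its gadget. Hence $h_q=H$, so the writer is at $q$.

By Step 3 and Lemma 3.2(3), the writers always spell a valid word. By Step 4, every sequence that reaches an equilibrium therefore connects $w$ to $w'$, using at least one jump per letter change. Theorem 2.5 and Lemma 2.6 complete the proof. ∎

The exponential bound concerns every converging sequence. It thus applies to every rule for selecting improving jumps, including randomized and centrally coordinated rules.

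## 3.3 Impact-Blind Equilibria

Theorem 3.8 needs a degree that depends on the peak. For Existence, hardness begins exactly at the thresholds of [Zei25].

**Theorem 3.9.** Fix $\Delta\ge3$ and consider the impact-blind single-peaked game with resource degree at most $\Delta$. If $\Lambda\ge L_\Delta$, every improving sequence has length $O(n)$. If $\Lambda<L_\Delta$, Existence is NP-complete.

*Proof.* **Case 1 ($\Lambda\ge L_\Delta$):** As observed in [Zei25], nobody joins an empty or monochromatic resource, since $p(0)=p(1)=0$. At most $n$ resources are initially nonempty, so at most $\Delta n$ jumps start at a monochromatic resource. Each of them raises $\Phi$ by at most $\log\Delta$.

By Lemma 2.1, $p$ is nondecreasing on the fractions below $1$ with denominator at most $\Delta$. Every other improving jump therefore increases the mover's own-color fraction and lowers $\Phi$ by at least $\log(1+\Delta^{-2})$. Lemma 2.2 gives the bound.

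**Case 2 ($\Lambda<L_\Delta$):** By Lemma 2.1, the value $\eta=p(\frac{\Delta-2}{\Delta-1})$ exceeds $p(\frac{\Delta-1}{\Delta})$. We reduce from 3-SAT.

Every literal has a red agent and a *literal resource* with $\Delta-3$ red residents, to which this agent has access. Every variable has a blue agent with access to its two literal resources. Every clause has four blue agents. For each of these agents and each literal of the clause, we add a *clause resource* with $\Delta-2$ red residents, accessible to the clause agent and the literal agent. All resource degrees are at most $\Delta$.

Given a satisfying assignment, put every literal agent at its literal resource and every variable agent at the resource of its true literal. Put every clause agent at one of its resources belonging to a true literal. Blue agents and false literal agents see only all-red alternatives. True literal agents have utility $\eta$ and perceive at most $\eta$. This is an IBE.

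Conversely, consider an IBE, and call a literal true if the variable agent is at its literal resource. In every clause, two of the four agents use resources of the same literal. That literal's agent is absent from at least one of these two resources and perceives $\eta$ there. So its utility is at least $\eta$. At a clause resource it would have utility $0$ or $p(\frac{\Delta-1}{\Delta})$, and at its literal resource without the variable agent it would have utility $0$. Hence the literal is true, and the clause is satisfied. ∎

## 3.4 Impact-Aware Equilibria

In the impact-aware setting, one kind of resource suffices for the whole reduction.

**Theorem 3.10.** Fix $\Delta\ge3$ and consider the impact-aware single-peaked game with resource degree at most $\Delta$. If $\Lambda\le U_\Delta$, every improving sequence has length $O(n)$. If $\Lambda>U_\Delta$, Existence is NP-complete.

*Proof.* **Case 1 ($\Lambda\le U_\Delta$):** By Lemma 2.1, $p$ is nonincreasing on the positive fractions with denominator at most $\Delta$. Every improving jump thus decreases the mover's own-color fraction and raises $\Phi$ by at least $\log(1+\Delta^{-2})$. Lemma 2.2 gives the bound.

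**Case 2 ($\Lambda>U_\Delta$):** A *cell* is a resource with $\Delta-2$ red residents that is accessible to one further red agent and one blue agent. By Lemma 2.1, the blue agent prefers using a cell without its red partner, at utility $p(\frac1{\Delta-1})$, to sharing it, at utility $p(\frac1\Delta)$. The red agent prefers sharing, at utility $p(\frac{\Delta-1}{\Delta})>0$, to the utility $0$ that it has otherwise.

We again reduce from 3-SAT. Every literal has a red agent. Every variable has a blue agent, joined by one cell to each of its two literal agents. Every clause has a blue agent, joined by two cells to each of its literal agents.

Given a satisfying assignment, put every literal agent into its variable cell. Put every variable agent with its true literal, and every clause agent into a cell of a true literal. Clause agents and true literal agents have their highest possible utility. A variable agent would meet a literal agent in either cell. A false literal agent finds no blue agent in any of its cells. This is an IAE.

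Conversely, consider an IAE, and call a literal true if the variable agent uses its cell. No clause agent shares a cell with a literal agent, since it could otherwise improve by jumping to their second common cell. Every clause agent therefore sits in a cell whose literal agent is elsewhere. That literal agent would join unless it already shares a cell with a blue agent. This blue agent cannot be a clause agent, so it is the variable agent. Hence the literal is true, and the clause is satisfied. ∎

# 4 Conclusions & Outlook

For Lipschitz preferences over compositions, the presence of one improving cycle separates linear-time termination at bounded degree from PSPACE-complete reachability. This holds for any number of colors and in both information settings. A future counterexample to the FIP in this class therefore yields a hardness theorem without a new reduction. For the single-peaked game, the thresholds $L_\Delta$ and $U_\Delta$ are exactly the points at which deciding existence becomes NP-complete. At sufficiently large constant degree, even equilibria that exist can be exponentially far away or unreachable.

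Three questions remain open. First, our general dichotomy concerns a prescribed target profile. We do not know whether Convergence and Existence are also always either trivial or hard for Lipschitz preferences. Second, we have not determined the smallest degree at which Convergence in the single-peaked game becomes PSPACE-complete. Third, Remark 3.6 shows that flat parts of a utility function can preserve the FIP without monotonicity. An explicit description of all preferences satisfying the first alternative of Theorem 3.4 would complete the picture.
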